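\documentclass[reqno,12pt]{amsart}
\usepackage{amsthm,amsmath,amsfonts,amssymb}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{dfn}{Definition}[section]
\theoremstyle{definition}
\newtheorem{exm}{Example}[section]
\newtheorem{rem}{Remark}[section]

\def\vr{\upsilon}
\def\bE{\mathbb{E}}
\def\bR{\mathbb{R}}
\def\bP{\mathbb{P}}
\def\bQ{\mathbb{Q}}
\def\bS{\mathbb{S}}
\def\uy{\underline{y}}
\def\ut{\underline{\theta}}

\begin{document}

\title[Undominated Betting Below the Kelly Growth Rate]{Undominated Betting Below the Kelly Growth Rate: Convergence to a Constant Portfolio and a Central Limit Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The trade-off between growth and risk in repeated betting is usually computed over constant portfolios, although a strategy that reacts to its own wealth can evade it. We study all strategies whose log-wealth is undominated, in second-order stochastic dominance, at every horizon. The returns are iid, with a density bounded above and below on a compact convex set, and there is no shorting or leverage. Every such strategy has a non-random growth rate. If this rate lies strictly between zero and the Kelly rate, then the strategy converges almost surely to a constant power-utility portfolio, and its log-wealth obeys a central limit theorem with the variance of that portfolio. Both conclusions can fail if dominance is tested on wealth instead of log-wealth.
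\end{abstract}

\maketitle

\section{Introduction}

A gambler who faces a long sequence of favorable bets gets the largest growth rate of wealth by staking a fixed fraction $f^*$ each time; this is the result of Kelly \cite{Kelly} and Breiman \cite{Breiman}. The resulting wealth fluctuates widely, and the usual remedy is a fractional Kelly strategy, that is, a fixed fraction $f<f^*$; see MacLean, Ziemba and Blazenko \cite{MZB}. Hakobyan and Lototsky \cite{HL} measure what this remedy achieves. To each fixed $f$ they attach the growth rate $g(f)$, given by the law of large numbers (LLN) for log-wealth, and the asymptotic variance $\vr(f)$, given by the central limit theorem (CLT). They then select a point on the curve $f\mapsto (g(f),\vr(f))$ by means of an asymptotic Sharpe ratio or a ridge coefficient.

This leaves open why the fraction should be fixed. Once variance enters the objective, the restriction matters: a gambler who bets $f^*$ when behind a schedule and stays out when ahead can have any growth rate between zero and Kelly's, with \emph{bounded} variance of log-wealth. Bellman and Kalaba \cite{BK} tie fixed fractions to logarithmic and power utilities, but the gambler need not have such a utility. The question is whether the curve $(g,\vr)$ describes reasonable strategies in general or only the constant ones.

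Two lines of work come close to this question. Turnpike theorems, from Mossin \cite{Mossin} and Huberman and Ross \cite{HR} to Guasoni, Kardaras, Robertson and Xing \cite{GKRX}, show that optimal portfolios approach those of a power utility as the horizon grows. They assume that the utility already resembles a power at large wealth. The theory of forward utilities, due to Musiela and Zariphopoulou \cite{MZ} and Henderson and Hobson \cite{HH}, treats strategies that are optimal at all horizons simultaneously. When prices are continuous, time-monotone forward utilities reduce to the heat equation and are described by Widder's theorem \cite{MZ}. Geng and Zariphopoulou \cite{GZ} derive turnpike limits of the risk tolerance from this description; theirs is the earlier result closest to ours. Other explicit descriptions rely on market completeness or on a prescribed dependence on wealth; see Nadtochiy and Tehranchi \cite{NT}, Choulli and Ma \cite{CM}, and, in discrete time, \cite{AZZ,Ang}. For discrete-time returns with a density, the market is incomplete and we know of no reduction to a linear equation.

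We answer the question, below the Kelly rate, without fixing any utility. Following an idea of Dybvig \cite{Dybvig}, we discard only dominated strategies. A strategy is called efficient if there is no horizon at which another strategy gives a better distribution of log-wealth in second-order stochastic dominance. Assume that the returns are iid, with a density bounded above and below on a compact convex set, and that shorting and leverage are excluded. Theorem \ref{th:main} states that an efficient strategy never bets, or grows at the Kelly rate, or converges almost surely to a non-random power-utility portfolio. In the last case its log-wealth differs from that of the limiting portfolio by a deterministic sequence and an error $o(\sqrt n)$ in probability. For one risky asset, it follows that the curve of \cite{HL} is exactly the set of growth--variance pairs of efficient strategies with growth strictly between zero and the Kelly rate. We do not prove a CLT at the Kelly rate itself.

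The main step is a substitute for Widder's theorem: unless the strategy grows at the Kelly rate, the gap between its forward utility and the supremum of that utility is a log-convex function of log-wealth. We also show that the logarithm in the definition of efficiency is essential. There are markets in which a strategy has undominated \emph{wealth} at every horizon and yet has a random growth rate, or a positive growth rate with bounded variance of log-wealth.

Section \ref{sec:model} describes the model and states the main theorem. Section \ref{sec:FU} constructs the forward utility of an efficient strategy, and Section \ref{sec:LC} establishes log-convexity. Section \ref{sec:LT} derives the LLN and the CLT. Section \ref{sec:beyond} gives non-constant efficient strategies and the two counterexamples.

We write $\bE_n$ for the conditional expectation given the first $n$ returns. The letters $c$ and $C$ stand for positive constants that may change from line to line.

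\section{The Model and the Main Result}
\label{sec:model}

\subsection{Constant Portfolios}
The returns $r_1,r_2,\ldots$ are independent copies of a random vector $r\in\bR^m$. Cash earns no interest. The following condition is in force everywhere.

\smallskip
{\sc Condition (A).} There is a compact convex set $K\subset(-1,\infty)^m$, containing the origin in its interior, such that $r$ has a density that vanishes outside $K$ and lies between two positive constants on $K$. At least one component of $\bE[r]$ is positive.
\smallskip

With no shorting and no leverage, the set of portfolios is
$$
\bS=\Big\{f\in\bR^m:\ f^{(i)}\geq0,\ \sum_i f^{(i)}\leq1\Big\}.
$$
Put
$$
\ell(f,x)=\ln(1+f\cdot x),\quad g(f)=\bE[\ell(f,r)],\quad \vr(f)=\mathrm{Var}[\ell(f,r)].
$$
The function $g$ is strongly concave. Its maximizer is the Kelly portfolio $f^*$, and $g^*=g(f^*)>0$. By {\sc (A)},
$$
b:=\max_{\bS\times K}|\ell|<\infty,\qquad q:=\inf_{f\in\bS}\bP(f\cdot r\leq0)>0,
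$$
and $\ell(f,r)$ has a density when $f\neq0$. The $L^1$ Poincar\'e inequality for convex domains \cite{AD} gives
\begin{equation}
\label{Poincare}
\bE\big|\varphi(r)-\bE[\varphi(r)]\big|\leq C\,\bE|\nabla\varphi(r)|
\end{equation}
for every integrable $\varphi$ that is locally Lipschitz in the interior of $K$.

For $\theta>0$, the {\tt power-utility portfolio} $f^\theta$ is the unique minimizer of $\bE[(1+f\cdot r)^{-\theta}]$ on $\bS$. We denote the logarithm of the minimum by $\Lambda(\theta)$ and set $f^0=f^*$. Some asset has a positive mean return, so $\Lambda(\theta)<0$. Hence $f^\theta\neq0$ and, by Jensen's inequality, $g(f^\theta)>0$.

Let $\Psi_\theta(f)=\bE[(1+f\cdot r)^{-\theta-1}r]$. The Jacobian of $\Psi_\theta$ is negative definite, and $\Psi_\theta(f^\theta)\cdot(f^\theta-f)\geq0$ on $\bS$. Therefore, uniformly for $\theta$ in bounded sets,
\begin{equation}
\label{strong}
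\Psi_\theta(f)\cdot(f^\theta-f)\geq c\,|f^\theta-f|^2,\quad f\in\bS.
\end{equation}
Taking $f=f^\tau$ and subtracting $\Psi_\tau(f^\tau)\cdot(f^\theta-f^\tau)\leq0$ shows that $\theta\mapsto f^\theta$ is locally Lipschitz.

If $m=1$, then $\Psi_\theta\leq\Psi_0$ gives $f^\theta\leq f^*$, and $\Lambda(\theta)<0$ forces $f^\theta\to0$ as $\theta\to\infty$. Thus the portfolios $f^\theta$, $\theta\geq 0$, fill the interval $(0,f^*]$: they are the Kelly and fractional Kelly strategies.

\subsection{Efficient Strategies}
A {\tt strategy} is a sequence $(f_n,\ n\geq0)$ in which $f_n$ is a measurable $\bS$-valued function of $r_1,\ldots,r_n$. Its wealth and log-wealth are
$$
W_n=\prod_{k=0}^{n-1}(1+f_k\cdot r_{k+1}),\qquad Y_n=\ln W_n .
$$
We write $W_n^f$ for the wealth of a constant portfolio $f$. The martingale $Y_n-\sum_{k<n}g(f_k)$ has bounded increments, so
\begin{equation}
\label{LLN}
Y_n=\sum_{k<n}g(f_k)+o(n)\quad\text{with probability one.}
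\end{equation}

\begin{exm}
\label{exm:feedback}
Fix $s\in(0,g^*)$. Take $f_n=f^*$ if $Y_n<sn$, and $f_n=0$ otherwise. The process $X_n=Y_n-sn$ has bounded increments and, for some $L,\eta>0$,
\begin{equation}
\label{drift}
\mathrm{sgn}(X_n)\,\bE_n[X_{n+1}-X_n]\leq-\eta\quad\text{when } |X_n|\geq L.
\end{equation}
For small $\lambda>0$ this gives $\bE_n\cosh(\lambda X_{n+1})\leq\rho\cosh(\lambda X_n)+C$ with $\rho<1$; cf.\ \cite{Hajek}. Hence $\sup_n\bE[X_n^2]<\infty$. The strategy has growth rate $s$ and zero asymptotic variance.
\end{exm}

\begin{dfn}
A bounded random variable $X'$ {\tt dominates} a bounded random variable $X$ if $\bE[U(X')]\geq\bE[U(X)]$ for all non-decreasing concave $U:\bR\to\bR$, with strict inequality for at least one $U$. A strategy is {\tt efficient} if, for every $n$, no strategy has a log-wealth $Y_n'$ that dominates $Y_n$.
\end{dfn}

Concave functions of log-wealth are the utilities with relative risk aversion at least one. A strategy is thus inefficient if, at some horizon, all gamblers who are at least as cautious as Kelly's would accept the same replacement for it. Each constant portfolio $f^\theta$ is efficient, because it is the only strategy maximizing $\bE[-e^{-\theta Y_n}]$, or $\bE[Y_n]$ when $\theta=0$. Non-constant efficient strategies appear in Example \ref{exm:nonconst}.

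\begin{thm}
\label{th:main}
Under {\sc (A)}, every efficient strategy has at least one of the following properties.
\begin{enumerate}
\item[(i)] With probability one, $f_n=0$ for all $n$.
\item[(ii)] With probability one, $n^{-1}\ln W_n\to g^*$.
\item[(iii)] There is a non-random $\theta\in(0,\infty)$ such that, with probability one,
\begin{equation}
\label{main1}
\sum_n|f_{n+1}-f_n|<\infty,\qquad \lim_{n\to\infty}f_n=f^\theta,\qquad \lim_{n\to\infty}\frac{\ln W_n}{n}=g(f^\theta).
\end{equation}
Moreover, there are non-random numbers $a_n=o(n)$ such that
\begin{equation}
\label{main2}
\lim_{n\to\infty}\frac{\ln W_n-\ln W_n^{f^\theta}-a_n}{\sqrt n}=0\quad\text{in probability.}
\end{equation}
\end{enumerate}
\end{thm}

The proof occupies Sections \ref{sec:FU}--\ref{sec:LT}.

\begin{cor}
\label{cor:frontier}
Under {\sc (A)}, for every efficient strategy, $n^{-1}\ln W_n$ converges almost surely to a non-random number $G\in[0,g^*]$. If $0<G<g^*$, then $G=g(f^\theta)$ for some $\theta>0$, and, for some non-random $a_n=o(n)$,
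\begin{gather*}
\lim_{n\to\infty}\frac{\ln W_n-nG-a_n}{\sqrt n}=\mathcal N\big(0,\vr(f^\theta)\big)\quad\text{in distribution},\\
\liminf_{n\to\infty}\frac{\mathrm{Var}[\ln W_n]}{n}\geq\vr(f^\theta).
\end{gather*}
If $m=1$, then $f^\theta$ is the unique $f\in(0,f^*)$ with $g(f)=G$.
\end{cor}

\begin{proof}
If $0<G<g^*$, then (iii) holds. Combine \eqref{main2} with the CLT for iid sums. For the variance, apply Fatou's lemma to the difference of two independent copies of $n^{-1/2}\ln W_n$. For $m=1$, the function $g$ is strictly increasing on $[0,f^*]$.
\end{proof}

In particular, the strategy in Example \ref{exm:feedback} is inefficient. For $m\geq2$ the theorem also restricts constant strategies: a multiple $\kappa f^*$, $0<\kappa<1$, is efficient only if it equals some $f^\theta$.

\section{The Forward Utility of an Efficient Strategy}
\label{sec:FU}

From here to the end of Section \ref{sec:LT}, we fix an efficient strategy $(f_n)$ for which (i) fails.

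\subsection{Construction}
The first step is a version of the theorem of Arrow, Barankin and Blackwell \cite{ABB} on admissible points.

\begin{prop}
\label{prop:ABB}
For every $N$, there are a strictly increasing concave function $U^N:\bR\to\bR$ and a strategy $(f^N_n)$, with log-wealth $(Y^N_n)$, that maximizes the expectation of $U^N$ of log-wealth at time $N$ and satisfies $\sum_{n<N}\bE|f_n^N-f_n|^2\leq2^{-N}$.
\end{prop}

\begin{proof}
Strategies $\pi=(\pi_0,\ldots,\pi_{N-1})$ form a convex, weakly compact subset of $L^2$. Let $\pi^0$ be the given strategy and $Y_N^\pi$ the log-wealth of $\pi$. For $|t|\leq bN$, put
$$
\Phi_t(\pi)=\bE[\min(Y_N^\pi,t)]-\bE[\min(Y_N,t)].
$$
Each $\Phi_t$ is concave and norm continuous, hence weakly upper semicontinuous. The function $\Phi_{bN}(\pi)=\sum_n\bE[g(\pi_n)]-\bE[Y_N]$ is strongly concave.

Let $\varepsilon>0$, and let $\mu$ range over probability measures on $[-bN,bN]$. The function $\int\Phi_t(\pi)\,\mu(dt)+\varepsilon\Phi_{bN}(\pi)$ is concave and upper semicontinuous in $\pi$, and affine and continuous in $\mu$, on compact convex sets. By the minimax theorem \cite{Sion}, it has a saddle point $(\pi^\varepsilon,\mu^\varepsilon)$. Then $\pi^\varepsilon$ is optimal for the utility $\varepsilon y+\int\min(y,t)\,\mu^\varepsilon(dt)$. Comparison with $\pi^0$ shows that the saddle value is non-negative, so $\Phi_t(\pi^\varepsilon)\geq-2\varepsilon bN$ for all $t$.

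It remains to show that $\pi^\varepsilon\to\pi^0$ in $L^2$ as $\varepsilon\to0$. If not, then the midpoints $(\pi^\varepsilon+\pi^0)/2$ have a weak limit point $\pi$ with $\Phi_t(\pi)\geq0$ for all $t$ and $\Phi_{bN}(\pi)>0$. On $[-bN,bN]$, every non-decreasing concave $U:\bR\to\bR$ is a constant plus a positive mixture of the functions $\min(\cdot,t)$. Thus $Y_N^\pi$ dominates $Y_N$, a contradiction.
\end{proof}

\begin{rem}
Efficiency is used only through Proposition \ref{prop:ABB}, and only for infinitely many $N$. Theorem \ref{th:main} therefore also holds for every strategy that is, at each date, the limit in probability of optimal strategies for arbitrary strictly increasing concave functions of log-wealth, with horizons tending to infinity.
\end{rem}

\begin{prop}
\label{prop:FU}
There are $\uy\in[-\infty,0)$ and non-decreasing, concave, right-continuous functions $U_n$, $n\geq0$, finite on $(\uy,\infty)$ and equal to $-\infty$ on $(-\infty,\uy)$, such that $U_0(0)=0$ and
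\begin{gather}
\label{Bellman}
U_n(y)=\max_{f\in\bS}\bE\big[U_{n+1}\big(y+\ell(f,r)\big)\big],\quad y>\uy,\\
\label{sandwich}
U_{n+1}(y)\leq U_n(y)\leq U_{n+1}(y+b).
\end{gather}
With probability one, $Y_n>\uy$ and $f_n$ attains the maximum in \eqref{Bellman} at $y=Y_n$. The supremum $\bar U=\sup_yU_n(y)$ does not depend on $n$, and $0<\bar U\leq\infty$.
\end{prop}

\begin{proof}
Let $U_n^N$, $n\leq N$, be the value functions for $U^N$. They are strictly increasing and satisfy \eqref{Bellman} and \eqref{sandwich} on $\bR$. They are concave because $y+\ell(f,x)$ is concave in $(y,f)$. After an affine change of $U^N$, we have $U^N_0(0)=0$ and $U_0^N(y)\leq y$. Then $U_n^N(y)\leq y$, $\bE[U_n^N(Y_n^N)]=0$, and
\begin{equation}
\label{floor}
U_{n+1}^N(y)\leq U_n^N(y)\leq q\,U^N_{n+1}(y)+(1-q)(y+b).
\end{equation}
By Helly's theorem, along a subsequence, each $U_n^N$ converges pointwise to a concave function $U_n$ with values in $[-\infty,\infty)$. By \eqref{floor}, all $U_n$ are finite on the same half-line, with left endpoint $\uy\leq0$. Convergence is locally uniform on $(\uy,\infty)$. If $\uy$ is finite, redefine $U_n(\uy)$ by right continuity. Then \eqref{sandwich} holds, and monotonicity gives
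\begin{equation}
\label{usc}
\limsup_N U_n^N(y_N)\leq U_n(y)\quad\text{whenever }y_N\to y.
\end{equation}

Since $Y_n^N\to Y_n$ almost surely, Fatou's lemma yields $\bE[U_n(Y_n)]\geq0$. In particular, $Y_n\geq\uy$. If $\uy=0$, then $Y_n\geq0$ for all $n$. The same follows from $U_n(y)\leq y$ if $\bar U=0$. This is impossible, because the first non-zero bet loses with positive probability. Hence $\uy<0<\bar U$. Given the past, $Y_{n+1}$ either equals $Y_n$ or has a density, so $Y_n>\uy$ by induction.

To get ``$\leq$'' in \eqref{Bellman}, take a limit point of the maximizers for $U_n^N(y)$ and use \eqref{usc} and Fatou's lemma. For ``$\geq$'', let $f$ give a finite expectation. Then $y+\ell(f,\cdot)\geq\uy$ on $K$. For $0<\lambda<1$ we have $\ell(\lambda f,\cdot)\geq\lambda\ell(f,\cdot)$, so $y+\ell(\lambda f,\cdot)$ stays in a compact subset of $(\uy,\infty)$. Passing to the limit in $N$ and using concavity,
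$$
U_n(y)\geq\lambda\,\bE\big[U_{n+1}(y+\ell(f,r))\big]+(1-\lambda)U_{n+1}(y).
$$
Now let $\lambda\to1$.

By \eqref{Bellman}, $U_n(Y_n)$ is a supermartingale starting at zero. Its expectation is non-negative, so it is a martingale, and $f_n$ is a maximizer.
\end{proof}

An {\tt optimal path from $(n,y)$} is a log-wealth process that starts at $y>\uy$ at time $n$ and always uses maximizers in \eqref{Bellman}. Let $Z_n$ be the right derivative of $U_n$. Call $y>\uy$ {\tt regular} if every $U_n$ is differentiable at $y$. Only countably many points of $(\uy,\infty)$ are not regular. Since each step either does not move or has a density, an optimal path from a regular point visits only regular points, almost surely.

The maximizer in \eqref{Bellman} is unique when $U_n(y)<\bar U$. Indeed, $\ell(\cdot,r)$ is almost surely strictly concave along any given segment, and $U_{n+1}$ is strictly increasing until it reaches $\bar U$. As long as our strategy has not bet, $Y_n=0$ and $U_n(0)=0<\bar U$. Its first non-zero bet is therefore non-random and occurs at a non-random time. Consequently, there is a non-random $n_0$ such that $Y_n$ is almost surely regular for all $n\geq n_0$.

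\subsection{One-Step Estimates}

\begin{prop}
\label{prop:FOC}
Let $(Y_k)$ be an optimal path from $(n,y)$, with $y$ regular.
\begin{enumerate}
\item[(a)] For the log-wealth $(Y_k')$ of any strategy, $Z_k(Y_k)e^{Y'_k-Y_k}$ is a supermartingale. In particular, so is $Z_k(Y_k)$.
\item[(b)] If $(Y'_k)$ is an optimal path from $(n,y')$, then $Z_k(Y_k)\big(e^{Y_k'-Y_k}-1\big)$ is a supermartingale.
\item[(c)] If $y>\uy+b$, then $\bE[Z_{n+1}(Y_{n+1})]=Z_n(y)$.
\end{enumerate}
\end{prop}

\begin{proof}
It is enough to consider one step. The functions $x\mapsto U_k(\ln x)$ are concave. Pooling two accounts gives a portfolio in $\bS$, so, for $\alpha,\beta\geq0$ with $(\alpha,\beta)$ near $(1,0)$,
$$
U_n\big(\ln(\alpha e^{Y_n}+\beta e^{Y_n'})\big)\geq\bE_n\Big[U_{n+1}\big(\ln(\alpha e^{Y_{n+1}}+\beta e^{Y_{n+1}'})\big)\Big],
$$
with equality at $(1,0)$. Take $(\alpha,\beta)=(1,\varepsilon)$ for (a) and $(1-\varepsilon,\varepsilon)$ for (b), and differentiate at $\varepsilon=0+$. For (c), the choice $(1-\varepsilon,0)$ gives the inequality opposite to the one in (a). In each case the difference quotients are integrable for small $\varepsilon$ and increase as $\varepsilon\downarrow0$, so monotone convergence applies.
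\end{proof}

The next proposition says that if the utility is nearly exponential over the outcomes of one bet, then the bet is nearly a power-utility portfolio. Put
$$
p_{f,\tau}(x)=\frac{(1+f\cdot x)^{-\tau}}{\bE[(1+f\cdot r)^{-\tau}]},\qquad p_\tau=p_{f^\tau,\tau}.
$$

\begin{prop}
\label{prop:flat}
Let $A$ be a real number, and set $H_k=A-U_k$. Let $y$ be regular, with $H_n(y)>0$, and let $f$ be a maximizer in \eqref{Bellman}. Define
$$
h=\frac{H_{n+1}(y+\ell(f,r))}{H_n(y)},\qquad z=\frac{Z_{n+1}(y+\ell(f,r))}{H_n(y)},\qquad\theta=\frac{Z_n(y)}{H_n(y)},
$$
so that $\bE[h]=1$ and $\bE[z]\leq\theta$. Let $\epsilon=\bE|z-\tau h|$. Then
\begin{align}
\label{flat1}
\bE|h-p_{f,\tau}(r)|&\leq C\epsilon&&\text{if }0\leq\tau\leq M,\\
\label{flat2}
|f-f^\tau|^2&\leq C\big(\epsilon^2+\theta-\bE[z]\big)&&\text{if }M^{-1}\leq\tau\leq M,
\end{align}
where $C$ depends only on $M$ and on the distribution of $r$.
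\end{prop}

\begin{proof}
As a function of $r$, the product $\varphi=(1+f\cdot r)^\tau h$ is locally Lipschitz in the interior of $K$, and
$$
\nabla\varphi=(\tau h-z)(1+f\cdot r)^{\tau-1}f.
$$
By \eqref{Poincare}, $h$ is within $C\epsilon$ in $L^1$ of a multiple of $(1+f\cdot r)^{-\tau}$. Since $\bE[h]=1$, this gives \eqref{flat1}, and therefore $\bE|z-\tau p_{f,\tau}(r)|\leq C\epsilon$.

Proposition \ref{prop:FOC}(a), applied to the portfolio $f^\tau$, reads
$$
\bE\left[z\,\frac{(f^\tau-f)\cdot r}{1+f\cdot r}\right]\leq\theta-\bE[z].
$$
Replacing $z$ with $\tau p_{f,\tau}(r)$ and using \eqref{strong}, we get
$$
c\,|f^\tau-f|^2\leq\theta-\bE[z]+C\epsilon\,|f^\tau-f|,
$$
which implies \eqref{flat2}.
\end{proof}

Suppose that $H_k(Y_k)\geq0$ along an optimal path from $(n,y)$, with $y$ regular and $H_n(y)>0$. The martingale $H_k(Y_k)/H_n(y)$ is the density process of a probability measure $\bQ$ on sequences of returns, which we call the {\tt tilted measure}. Under $\bQ$, the conditional density of the next return is the function $h$ above. By Proposition \ref{prop:FOC}(a), the processes
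\begin{equation}
\label{Qsuper}
\vartheta_k=\frac{Z_k(Y_k)}{H_k(Y_k)}\quad\text{and}\quad\vartheta_k\,e^{Y_k'-Y_k}
\end{equation}
are non-negative $\bQ$-supermartingales. For a power utility, $\bQ$ is the myopic probability of \cite{GKRX}.

\section{Log-Convexity}
\label{sec:LC}

We first separate the case of Kelly growth.

\begin{prop}
\label{prop:dich}
Either property {\rm (ii)} of Theorem \ref{th:main} holds, or $\bar U<\infty$ and there is $\ut>0$ such that
\begin{equation}
\label{gap}
Z_n(y)\geq\ut\,\big(\bar U-U_n(y)\big)\quad\text{for all }n\geq0,\ y>\uy.
\end{equation}
\end{prop}

\begin{proof}
Let $Y_n^*=\ln W_n^{f^*}$. The process $e^{Y_n-Y_n^*}$ is a positive supermartingale, so $\limsup_n Y_n/n\leq g^*$.

Suppose first that, for every $\varepsilon\in(0,g^*)$, we have $Z_N\big(N(g^*-\varepsilon)\big)>N^{-2}$ for all large $N$. By Proposition \ref{prop:FOC}(a), applied from time $n_0$, the sequence $Z_N(Y_N)e^{Y^*_N-Y_N}$ is almost surely bounded. Hence $Y_N\leq N(g^*-\varepsilon)$ implies $Y_N\geq Y_N^*-2\ln N-O(1)$, and the two inequalities are incompatible for large $N$. Thus (ii) holds.

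Otherwise, there is $\varepsilon\in(0,g^*)$ such that
\begin{equation}
\label{small}
Z_N\big(N(g^*-\varepsilon)\big)\leq N^{-2}
\end{equation}
for infinitely many $N$. Put $\ut=\varepsilon/(16bC)$, with $C$ from \eqref{flat1} for $\tau=0$. Fix $n$, a regular $y$, and an optimal path from $(n,y)$. Take a large $N$ satisfying \eqref{small}, and let $H_k=U_N(2bN)-U_k$. By \eqref{sandwich}, $H_k(Y_k)\geq0$ for $n\leq k\leq N$. We claim that
\begin{equation}
\label{claim}
H_n(y)\leq\max\big(Z_n(y)/\ut,\ 8b/N\big).
\end{equation}

To prove this, assume $H_n(y)>Z_n(y)/\ut$, that is, $\vartheta_n<\ut$. Let $S_k=Y_k^*-Y_n^*$. By \eqref{Qsuper} and the maximal inequality, with $\bQ$-probability at least $3/4$,
$$
\max_{n\leq k\leq N}\vartheta_k\leq8\ut\quad\text{and}\quad\vartheta_N\,e^{y+S_N-Y_N}\leq8\ut.
$$
On this event, \eqref{flat1} with $\tau=0$ shows that each increment of $S$ has conditional $\bQ$-mean at least $g^*-8bC\ut=g^*-\varepsilon/2$. The $\bQ$-martingale part of $S_N$ has variance at most $b^2N$. Also, by concavity and $|Y_N|\leq2bN$,
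\begin{equation}
\label{HZ}
H_N(Y_N)\leq4bN\,Z_N(Y_N),
\end{equation}
so that $\vartheta_N\geq1/(4bN)$. Consequently, for large $N$, with $\bQ$-probability at least $1/2$,
$$
Y_N\geq y+S_N-\ln(32bN\ut)>N(g^*-\varepsilon).
$$
On this last event, $H_N(Y_N)\leq4b/N$ by \eqref{small} and \eqref{HZ}. The definition of $\bQ$ now gives $H_n(y)/2\leq4b/N$, which proves \eqref{claim}.

Since $U_N(2bN)\geq U_n(bN)\to\bar U$, letting $N\to\infty$ in \eqref{claim} gives $\bar U<\infty$ and \eqref{gap} for regular $y$. Right continuity extends \eqref{gap} to all $y>\uy$.
\end{proof}

For the rest of the proof of Theorem \ref{th:main}, we assume \eqref{gap} and set
$$
H_n=\bar U-U_n,\qquad\theta_n(y)=\frac{Z_n(y)}{H_n(y)}\geq\ut\quad\text{where }H_n(y)>0.
$$
The functions $H_n$ are convex and non-increasing. A finite-horizon value function need not have any stronger convexity. The following theorem holds because \eqref{Bellman} is satisfied for all $n$.

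\begin{thm}
\label{th:LC}
Under \eqref{gap}, each $H_n$ is positive on $(\uy,\infty)$, and $\ln H_n$ is convex there.
\end{thm}

The idea is that, under the tilted measure, $H_k$ eventually looks exponential near the path. We carry this information back to time $n$ by a dual bound that is accurate to second order. The use of duality for second-order estimates of a value function follows Kramkov and S\^irbu \cite{KS}.

\begin{proof}
Fix $n$, a regular $y$ with $H_n(y)>0$, and an optimal path $(Y_k)$ from $(n,y)$ with portfolios $(f_k)$. Let $\bQ$ be its tilted measure, and write $\theta=\theta_n(y)$.

\emph{Step 1: the local limit.} By \eqref{Qsuper}, $\vartheta_k=\theta_k(Y_k)$ converges $\bQ$-almost surely to a limit $\Theta\geq\ut$, and $\bE^{\bQ}[\Theta]\leq\theta$. The supermartingale property gives
$$
\epsilon_k:=\bE_k^{\bQ}|\vartheta_{k+1}-\vartheta_k|\leq2\vartheta_k\,\bE_k^{\bQ}\big[(1-\vartheta_{k+1}/\vartheta_k)^+\big].
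$$
Hence $\epsilon_k\to0$ in $\bQ$-probability. From now on, $k$ runs through a subsequence along which this convergence is almost sure.

Apply Proposition \ref{prop:flat} at $(k,Y_k)$ with $\tau=\vartheta_k$. There, $\epsilon=\epsilon_k$ and $\vartheta_k-\bE[z]\leq\epsilon_k$. With $G_k(u)=H_{k+1}(Y_k+u)/H_k(Y_k)$, we obtain, $\bQ$-almost surely,
\begin{equation}
\label{local}
f_k\to f^\Theta,\qquad G_k\big(\ell(f_k,\cdot)\big)\to p_\Theta\ \text{ in }L^1(K).
\end{equation}
Let $I$ be the interior of the interval $\ell(f^\Theta,K)$. The functions $G_k$ are monotone, and the distribution of $\ell(f^\Theta,r)$ charges every subinterval of $I$. Therefore \eqref{local} implies $G_k(u)\to e^{-\Theta u-\Lambda(\Theta)}$ for all $u\in I$. By convexity, $G_k$ and its right derivative converge locally uniformly on $I$.

\emph{Step 2: the dual function.} Fix $s>0$. For $w>\uy$ with $H_k(w)>0$, define
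$$
\psi_k(w)=\inf_{d\in\bR}\left(\frac{H_k(w+d)}{H_k(w)}+e^{-s}\theta_k(w)\,(e^d-1)\right).
$$
The expression in parentheses is convex in $d$ and equals $1$ at $d=0$. Using $H_k(w+d)\geq H_k(w)(1-\theta_k(w)d)$, we see that it is at least $1$ for $d\leq0$, and at least $1-\theta_k(w)(s-1+e^{-s})$ for all $d$. Hence
\begin{equation}
\label{psi}
0\leq\psi_k(w)\leq1,\qquad\psi_k(w)\geq1-\tfrac12\theta_k(w)s^2 .
\end{equation}
If $H_k$ is replaced by $w\mapsto e^{-\Theta w}$, the infimum is attained only at $d=s/(1+\Theta)\in(0,s)$ and equals
$$
\phi(\Theta,s)=(1+\Theta)e^{-s\Theta/(1+\Theta)}-\Theta e^{-s}=1-\frac{\Theta s^2}{2(1+\Theta)}+o(s^2),\quad s\to0.
$$

Let $u_k\to u\in I$. By Step 1 and convexity, $\psi_{k+1}(Y_k+u_k)\to\phi(\Theta,s)$ if $u+s\in I$. In any case, \eqref{psi} gives $\liminf_k\psi_{k+1}(Y_k+u_k)\geq1-\Theta s^2/2$. For $x\in K$, put $\chi_s(x)=\phi(\Theta,s)$ if $\ell(f^\Theta,x)+s\in I$, and $\chi_s(x)=1-\Theta s^2/2$ otherwise. By \eqref{local}, \eqref{psi} and Fatou's lemma,
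$$
\liminf_k\bE^{\bQ}[\psi_{k+1}(Y_{k+1})]\geq\bE^{\bQ}\int_K p_\Theta(x)\,\chi_s(x)\,\bP(r\in dx).
$$
The ratio $(1-\chi_s)/s^2$ lies in $[0,\Theta/2]$. As $s\to0$, it tends to $\Theta/(2+2\Theta)$ for almost every $x$. Dominated convergence and Jensen's inequality give
\begin{equation}
\label{psilim}
\liminf_k\bE^{\bQ}[\psi_{k+1}(Y_{k+1})]\geq1-\frac{\theta s^2}{2(1+\theta)}-o(s^2).
\end{equation}

\emph{Step 3: back to time $n$.} Let $t>0$, and let $(Y'_j)$ be an optimal path from $(n,y+t)$. By Proposition \ref{prop:FOC}(b), for every $j\geq n$,
\begin{align*}
H_n(y+t)+e^{-s}Z_n(y)(e^t-1)&\geq\bE\Big[H_j(Y_j')+e^{-s}Z_j(Y_j)\big(e^{Y_j'-Y_j}-1\big)\Big]\\
&\geq H_n(y)\,\bE^{\bQ}[\psi_j(Y_j)].
\end{align*}
In the second line we used that $Z_j=0$ wherever $H_j=0$. Now apply \eqref{psilim} with $s=(1+\theta)t$:
\begin{align*}
\frac{H_n(y+t)}{H_n(y)}&\geq1-\theta e^{-(1+\theta)t}(e^t-1)-\frac{\theta(1+\theta)t^2}{2}-o(t^2)\\
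&=1-\theta t+\frac{\theta^2t^2}{2}-o(t^2).
\end{align*}
A convex function has a second-order Taylor expansion almost everywhere. It follows that $H_nH_n''\geq(H_n')^2$ almost everywhere on the interval $\{y>\uy:H_n(y)>0\}$. The singular part of the measure $H_n''$ is non-negative, so $\ln H_n$ is convex on this interval. The interval contains $0$, because $H_n(0)\geq\bar U>0$. A convex function cannot tend to $-\infty$ at a finite point, so the interval is all of $(\uy,\infty)$.
\end{proof}

Thus $\theta_n(\cdot)$ is non-increasing. By \eqref{sandwich}, the limit
\begin{equation}
\label{thetastar}
\theta_*=\lim_{y\to\infty}\theta_n(y)=-\lim_{y\to\infty}\frac{\ln H_n(y)}{y}\geq\ut
\end{equation}
does not depend on $n$. We will show that (iii) holds with $\theta=\theta_*$.

\section{The Limit Theorems}
\label{sec:LT}

\subsection{Convergence of the Portfolio}
We return to the given efficient strategy and the original measure $\bP$, and write $\vartheta_n=\theta_n(Y_n)$.

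\begin{prop}
\label{prop:conv}
Under \eqref{gap}, with probability one,
$$
\lim_{n\to\infty}\vartheta_n=\theta_*,\qquad\sum_n|\vartheta_{n+1}-\vartheta_n|<\infty,\qquad\sum_n|f_n-f^{\vartheta_n}|<\infty.
$$
\end{prop}

\begin{proof}
Let $n\geq n_0$ and $h=H_{n+1}(Y_{n+1})/H_n(Y_n)$. Given the past, both $h$ and $\vartheta_{n+1}$ are non-increasing functions of $u=\ell(f_n,r_{n+1})$, by Theorem \ref{th:LC}. By Chebyshev's association inequality, their conditional covariance $\gamma_n$ is non-negative. By Proposition \ref{prop:FOC}(a),
$$
\vartheta_n\geq\bE_n[h\,\vartheta_{n+1}]=\bE_n[\vartheta_{n+1}]+\gamma_n .
$$
The supermartingale convergence theorem, applied conditionally on $Y_{n_0}$, shows that $\sum_n\gamma_n<\infty$ and $\vartheta_n\to\vartheta_\infty\in[\theta_*,\infty)$ almost surely.

Let $\epsilon_n=\bE_n[h\,|\vartheta_{n+1}-\vartheta_n|]$. Since $(\vartheta_n-\vartheta_{n+1})^+$ is non-decreasing in $u$, the association inequality gives
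$$
\epsilon_n\leq2\,\bE_n\big[h\,(\vartheta_n-\vartheta_{n+1})^+\big]\leq2\vartheta_n\,\bE_n\big[(1-\vartheta_{n+1}/\vartheta_n)^+\big].
$$
The right side tends to zero almost surely, by dominated convergence for conditional expectations (Hunt's lemma). Proposition \ref{prop:flat} with $\tau=\vartheta_n$ now yields $f_n\to f^{\vartheta_\infty}$, and $h\to p_{\vartheta_\infty}$ in $L^1(K)$. By \eqref{LLN}, $Y_n\to\infty$.

\emph{Identification of the limit.} The density $p_{\vartheta_\infty}$ is not constant, so $\lim_n\bE_n[\sqrt h]<1$. Dividing $\sqrt{H_n(Y_n)}$ by the product of these conditional expectations gives a positive martingale, which is almost surely bounded. Hence $H_n(Y_n)\to0$.

For $t>0$ and $x,y>\uy$, we have
$$
H_n(y+t)\leq e^{-t\theta_n(x)}H_n(y)+H_n(x).
$$
Indeed, the first term suffices if $y+t\leq x$, and the second suffices otherwise. Running our strategy from initial log-wealth $t$, we get
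$$
H_0(t)\leq\bE[H_n(Y_n+t)]\leq e^{-t\theta_n(x)}H_0(0)+H_n(x).
$$
The outer inequality is non-random and holds for all $n$ and $x$. Substituting $x=Y_n(\omega)$ and letting $n\to\infty$ gives $H_0(t)\leq e^{-t\vartheta_\infty}H_0(0)$ for all $t>0$. By \eqref{thetastar}, $\vartheta_\infty\leq\theta_*$, and so $\vartheta_\infty=\theta_*$.

\emph{Summability.} For all large $n$, we have $|f_n|\geq|f^{\theta_*}|/2$ and $Y_n>\uy+b$. Then $\vartheta_n=\bE_n[h\,\vartheta_{n+1}]$ by Proposition \ref{prop:FOC}(c). We claim that, for such $n$,
\begin{equation}
\label{BV}
\bE_n\big[(1+h)\,|\vartheta_{n+1}-\vartheta_n|\big]\leq C\gamma_n.
\end{equation}

Condition on the past. Consider an event $B=\{u\leq a\}$ of probability $p\in(0,1)$, and put $p'=\bE_n[h\mathbf 1_B]$. Since $h\,e^{\theta_*u}$ is non-increasing in $u$,
$$
\frac{(1-p')/(1-p)}{p'/p}\leq\frac{\bE_n[e^{-\theta_*(u-a)}\mid u>a]}{\bE_n[e^{\theta_*(a-u)}\mid u\leq a]}\leq1-c.
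$$
The last inequality holds uniformly in $a$, because $|u-a|\leq2b$ and $\bE_n|u-a|\geq c|f_n|$. It follows that $p'-p\geq c\,p'(1-p)$. In particular $p'\geq p$, and
\begin{align*}
\bE_n\big[(1+h)\,|\mathbf 1_B-p'|\big]&=p(1-p')+p'(1-p)+2p'(1-p')\\
&\leq4p'(1-p)\leq C(p'-p).
\end{align*}
Here $p'-p$ is the covariance of $h$ and $\mathbf 1_B$. Now write $\vartheta_{n+1}=\int_0^\infty\mathbf 1_{\{\vartheta_{n+1}>t\}}\,dt$. Up to a null set, each event in this integral is trivial or has the form $B$. Integration in $t$ proves \eqref{BV}.

By \eqref{BV}, the series $\sum_n\epsilon_n$ and $\sum_n\bE_n|\vartheta_{n+1}-\vartheta_n|$ converge almost surely. The second fact implies $\sum_n|\vartheta_{n+1}-\vartheta_n|<\infty$. Finally, \eqref{flat2} gives $|f_n-f^{\vartheta_n}|\leq C\epsilon_n$ for large $n$.
\end{proof}

Since $\theta\mapsto f^\theta$ is locally Lipschitz, Proposition \ref{prop:conv} and \eqref{LLN} prove \eqref{main1}.

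\subsection{Fluctuations}
Convergence of $f_n$ does not by itself give a CLT. We have no rate of convergence, so the drift $\sum_{k<n}g(f_k)$ could fluctuate on the scale $\sqrt n$ or on a larger one. To exclude this, we show that two independent runs of the strategy use nearly the same portfolios, up to a shift in time.

Put $G=g(f^{\theta_*})$ and $\delta_n(y)=\theta_n(y)-\theta_*\geq0$. The density $p_{\theta_*}$ is a strictly decreasing function of $\ell(f^{\theta_*},\cdot)$, so
$$
4\eta:=G-\bE\big[p_{\theta_*}(r)\,\ell(f^{\theta_*},r)\big]>0.
$$

\begin{prop}
\label{prop:transport}
Under \eqref{gap}, there are $\bar\delta,\kappa>0$ such that, for all $n\geq0$, $j\geq1$, regular $y$, and $y'>\uy$ with $y'\geq y+(G-2\eta)j$,
$$
\delta_n(y)\geq(1-e^{-\kappa j})\min\big(\bar\delta,\ \delta_{n+j}(y')\big).
$$
\end{prop}

\begin{proof}
Take an optimal path from $(n,y)$ and its tilted measure $\bQ$. Apply Proposition \ref{prop:flat} at $(k,Y_k)$ with $\tau=\theta_*$. Since $z\geq\theta_*h$, both $\epsilon$ and $\theta-\bE[z]$ are at most $\delta_k(Y_k)$. We can therefore choose $\bar\delta$ so that $\delta_k(Y_k)\leq\bar\delta$ implies $\bE_k^{\bQ}[Y_{k+1}-Y_k]\leq G-3\eta$.

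Stop the non-negative $\bQ$-supermartingale $\delta_k(Y_k)$ when it exceeds $\bar\delta$, or at time $n+j$ at the latest. Let $\kappa=\eta^2/(8b^2)$. By Azuma's inequality, the $\bQ$-martingale part of $Y_{n+j}-y$ is at most $\eta j$ with probability at least $1-e^{-\kappa j}$. On this event, either the stopped value exceeds $\bar\delta$, or $Y_{n+j}\leq y'$ and the stopped value is at least $\delta_{n+j}(y')$. Optional stopping completes the proof.
\end{proof}

\begin{proof}[Proof of \eqref{main2}]
Let tildes refer to the same strategy run on an independent copy of the returns. Put $A_n=\sum_{k<n}g(f_k)$ and $M_n=Y_n-A_n$, and define
\begin{gather*}
\Delta_n=\sum_{k<n}|f_k-\tilde f_k|,\qquad D_n=\max_{k\leq n}|Y_k-\tilde Y_k|,\\
B_n=\sqrt n+\max_{k\leq2n}\big(|M_k|+|\tilde M_k|\big).
\end{gather*}
Then $D_n\leq B_n+C\Delta_n$. Almost surely, $B_n$, $\Delta_n$ and $D_n$ are $o(n)$. By Doob's inequality, $B_n/\sqrt n$ is bounded in probability. We will show that $\Delta_n=o(B_n)$ almost surely.

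Write $d_k=\delta_k(Y_k)$. Fix an outcome for which the conclusions of Proposition \ref{prop:conv} hold in both runs. Choose $k_0\geq n_0$ so large that $d_k,\tilde d_k\leq\bar\delta$ and $g(f_k),g(\tilde f_k)\geq G-\eta$ for $k\geq k_0$. The quantity
$$
T(k_0)=\sum_{k\geq k_0}\big(|d_{k+1}-d_k|+|\tilde d_{k+1}-\tilde d_k|\big)
$$
tends to zero as $k_0\to\infty$.

Let $j=\lceil(D_n+2B_n)/\eta\rceil$. Then $\sqrt n/\eta\leq j\leq n$ for large $n$. For $k_0\leq k\leq n$,
$$
Y_{k+j}-\tilde Y_k\geq(G-\eta)j-2B_n-D_n\geq(G-2\eta)j.
$$
Proposition \ref{prop:transport} is a non-random statement, so it applies to this random $j$. It gives $\tilde d_k\geq(1-e^{-\kappa j})\,d_{k+j}$, and the same holds with the two runs exchanged. Hence
$$
|d_k-\tilde d_k|\leq|d_k-d_{k+j}|+|\tilde d_k-\tilde d_{k+j}|+\bar\delta e^{-\kappa j},
$$
and
$$
\sum_{k=k_0}^n|d_k-\tilde d_k|\leq j\,T(k_0)+(n+1)\bar\delta e^{-\kappa j}.
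$$
Now use the summability of $|f_k-f^{\vartheta_k}|$ and the Lipschitz continuity of $f^\theta$ on $[\theta_*,\theta_*+\bar\delta]$. As $n\to\infty$,
$$
\Delta_n\leq O(1)+C\,T(k_0)\,(\Delta_n+B_n),
$$
where $C$ does not depend on $k_0$. Since $T(k_0)$ can be made arbitrarily small, $\Delta_n=o(B_n)$.

It follows that $(A_n-\tilde A_n)/\sqrt n\to0$ in probability. Let $nG+a_n$ be a median of $A_n$. Then $a_n=o(n)$, and the symmetrization inequality
$$
\bP(|A_n-nG-a_n|>x)\leq2\,\bP(|A_n-\tilde A_n|>x)
$$
shows that $(A_n-nG-a_n)/\sqrt n\to0$ in probability. Finally, the martingale $M_n-\big(\ln W_n^{f^{\theta_*}}-nG\big)$ has variance at most $C\sum_{k<n}\bE|f_k-f^{\theta_*}|^2=o(n)$. This proves \eqref{main2} and completes the proof of Theorem \ref{th:main}.
\end{proof}

\section{Beyond Constant Portfolios and Log-Wealth}
\label{sec:beyond}

One construction gives both non-constant efficient strategies and the counterexamples. For $\theta\in[-1,0)$, let $f^\theta$ \emph{maximize} $\bE[(1+f\cdot r)^{-\theta}]$ on $\bS$, and let $\Lambda(\theta)>0$ be the logarithm of the maximum. The functions
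$$
u_n^\theta(y)=-\mathrm{sgn}(\theta)\,e^{-\theta y-n\Lambda(\theta)},\quad\theta\neq0,
$$
are increasing and satisfy \eqref{Bellman}. For $\alpha>0$ and $\beta\in[-1,\alpha)$, $\beta\neq0$, put
$$
s=\frac{\Lambda(\beta)-\Lambda(\alpha)}{\alpha-\beta}.
$$
Then $s>0$. This is clear if $\beta<0$. If $\beta>0$, test the minimum defining $\Lambda(\alpha)$ with $(\beta/\alpha)f^\beta$ and use strict concavity of the logarithm.

\begin{prop}
\label{prop:wave}
Assume {\sc (A)}, and let $\alpha>0$, $\beta\in(-1,\alpha)$, $\beta\neq0$. There is a continuous function $F:\bR\to\bS$, with $F(-\infty)=f^\alpha$ and $F(+\infty)=f^\beta$, such that, for every $x_0\in\bR$, the strategy
\begin{equation}
\label{wave}
f_n=F(X_n),\qquad X_n=x_0+Y_n-sn,
\end{equation}
has the following property. If $\beta>0$, it is efficient. If $\beta<0$, then, for all $n$ and all $\gamma\in[|\beta|,1]$, no strategy has a wealth $W_n'$ such that $(W_n')^\gamma$ dominates $W_n^\gamma$.
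\end{prop}

\begin{proof}
Let $V_n^N$ be the value functions for the terminal utility $u_N^\alpha+u_N^\beta$. For $0<p<1$,
\begin{equation}
\label{twosided}
u_n^\alpha(y+\ln p)+u_n^\beta\big(y+\ln(1-p)\big)\leq V_n^N(y)\leq u_n^\alpha(y)+u_n^\beta(y).
\end{equation}
For the upper bound, maximize the two terms separately. For the lower bound, divide the capital in proportions $p$ and $1-p$ between two accounts that follow $f^\alpha$ and $f^\beta$. By the upper bound, $V_n^N$ is non-increasing in $N$. It therefore has a finite limit $V_n$, which also satisfies \eqref{twosided}.

If $\beta>0$, all these functions are concave in $y$. If $\beta<0$, they are concave in $w=e^{|\beta|y}$. Indeed, this property survives a step of \eqref{Bellman}: for a convex combination $w=\sum_i\lambda_iw_i$ and portfolios $f_i$, the portfolio $f=\sum_i\lambda_iw_if_i/w$ satisfies
$$
w(1+f\cdot r)^{|\beta|}\geq\sum_i\lambda_iw_i(1+f_i\cdot r)^{|\beta|}.
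$$
In both cases, the convergence is locally uniform and $(V_n)$ satisfies \eqref{Bellman}.

Taking $p$ near $1$ and near $0$ in \eqref{twosided}, we get $V_n/u_n^\alpha\to1$ as $y\to-\infty$ and $V_n/u_n^\beta\to1$ as $y\to+\infty$. Together with concavity, this shows that $V_n$ is strictly increasing. Hence $\bE[V_1(x+\ell(f,r))]$ is strictly concave in $f$. Its unique maximizer $F(x)$ is continuous in $x$ and has the stated limits.

The choice of $s$ gives $\alpha s+\Lambda(\alpha)=\beta s+\Lambda(\beta)$. Therefore $V_{n+1}(y+s)$ is a fixed positive multiple of $V_n(y)$, and \eqref{wave} is the only strategy maximizing $\bE[V_n(x_0+Y_n)]$. A dominating strategy would be a second maximizer.
\end{proof}

From any position, the process $X_n$ in \eqref{wave} decreases by at least $s$ with probability at least $q$. It therefore goes below any given level with positive probability.

\begin{exm}
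\label{exm:nonconst}
Take $0<\beta<\alpha$ with $f^\alpha\neq f^\beta$, and take $x_0$ large. The strategy \eqref{wave} is efficient. It starts near $f^\beta$, and a long enough run of losses brings it near $f^\alpha$. Thus efficient strategies can react to wealth, and the convergence in Theorem \ref{th:main} cannot be replaced by equality.
\end{exm}

The last result shows that the logarithm in the definition of efficiency cannot be replaced by a power $\gamma\in(0,1]$. Call a strategy {\tt $\gamma$-efficient} if $W_n^\gamma$ is undominated for every $n$.

\begin{thm}
\label{th:sharp}
Let $m=1$.
\begin{enumerate}
\item[(a)] There is a market satisfying {\sc (A)} with a $1$-efficient strategy such that $\sup_n\bE[(\ln W_n-sn)^2]<\infty$ for some $s\in(0,g^*)$.
\item[(b)] There is a market satisfying {\sc (A)} in which, for every $\gamma\in(0,1]$, some $\gamma$-efficient strategy has a random growth rate: $n^{-1}\ln W_n$ converges to each of two different numbers with positive probability.
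\end{enumerate}
\end{thm}

\begin{proof}
(a) If $g(f^\alpha)>s>g(f^\beta)$, then the process $X_n$ in \eqref{wave} satisfies \eqref{drift}, and its second moments are bounded. It is enough to obtain these inequalities for $\alpha=4$ and $\beta=-1$, because they then persist for $\beta$ slightly above $-1$. We have $f^{-1}=1$ and $\Lambda(-1)=\ln(1+\bE[r])$. Since $s>0$, it suffices to find a market with
\begin{equation}
\label{need}
5g(f^4)+\Lambda(4)>\ln(1+\bE[r]),\qquad\bE[\ln(1+r)]<0.
\end{equation}

Start with $\bP(r=1/5)=3/4$ and $\bP(r=-1/5)=1/4$. Then $f^4=5\tanh\big((\ln3)/10\big)<0.6$. By the first-order condition, $(1+f^4r)^{-5}e^{-\Lambda(4)}$ equals $2/3$ after a gain and $2$ after a loss. Therefore
$$
5g(f^4)+\Lambda(4)=\tfrac34\ln\tfrac32-\tfrac14\ln2>0.13>\ln1.1=\ln(1+\bE[r]).
$$
Now mix this distribution with an atom of weight $\varepsilon$ at $-1+e^{-1/\varepsilon}$. As $\varepsilon\to0$, the functions $g(f)$ and $\bE[(1+fr)^{-4}]$ converge uniformly on $[0,0.9]$, and the second one is convex. Hence the first inequality in \eqref{need} persists for small $\varepsilon$. The atom contributes $-1$ to $\bE[\ln(1+r)]$, so the second inequality holds as well. Fix such an $\varepsilon$, and approximate the resulting distribution weakly by positive continuous densities on $K=[-1+e^{-1/\varepsilon},1/5]$. A close enough approximation satisfies both {\sc (A)} and \eqref{need}.

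(b) Take a market satisfying {\sc (A)} with $\bE[r/(1+r)]=0$, for example the one with density $1+x$ on $[-1/2,1/2]$. Then $f^*=1$. Also, $f^\alpha<1$ for $\alpha>0$, and $f^\beta=1$ for $\beta<0$. Fix $\beta=-\gamma/2$ and regard $s$ as a continuous function of $\alpha$. It tends to $\Lambda(\beta)/|\beta|>g^*$ as $\alpha\to0$. It tends to $0$ as $\alpha\to\infty$, because $\Lambda(\alpha)\geq\ln q$. For $\alpha$ slightly above the largest root of $s=g^*$, we get
$$
g(f^\alpha)<s<g^*=g(f^\beta).
$$

Far from the origin, $X_n$ now drifts outward at a rate bounded away from zero. Hence, for small $\lambda>0$, the process $e^{-\lambda|X_n|}$ is a supermartingale as long as $X_n$ stays outside a fixed bounded interval. From a sufficiently distant point, $X_n$ therefore escapes to infinity on the same side with positive probability. Take $x_0$ large. Since $X_n$ can also go below any level, both $X_n\to+\infty$ and $X_n\to-\infty$ have positive probability. By \eqref{LLN}, the growth rates on these two events are $g^*$ and $g(f^\alpha)$.
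\end{proof}

\section{Conclusions and Further Directions}

Over all strategies, asymptotic variance imposes no constraint on growth below the Kelly rate. Over efficient strategies, under {\sc (A)}, the trade-off at growth rates strictly between $0$ and $g^*$ is the one given by constant power-utility portfolios. For one risky asset, the asymptotic Sharpe ratio and the ridge coefficient of \cite{HL} therefore take the same values on these strategies as on fractional Kelly strategies. By Theorem \ref{th:sharp}, this depends on measuring risk through log-wealth.

Three questions remain open. The first is the case of Kelly growth. There, \eqref{LLN} and strong concavity give $n^{-1}\sum_{k<n}|f_k-f^*|^2\to0$, but we prove neither convergence of $f_n$ nor a CLT. The forward utility may be unbounded, and then $H_n$ is not defined. The second is the role of Condition {\sc (A)}, which excludes discrete, heavy-tailed and dependent returns; our proofs use both \eqref{Poincare} and the boundedness of $\ell$. The third is a full analog of Widder's theorem. The proof of Theorem \ref{th:LC} attaches a probability measure to the forward utility, namely the distribution of $\Theta$ under the tilted measure. We do not know whether this measure determines the strategy.

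\end{document}
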